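# WHEN THE ASYMPTOTIC SECOND-ORDER TANGENT CONE CANNOT BE AVOIDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Banach spaces contain bounded constraint sets whose classical second-order tangent sets are all nonempty. In a space with the Radon–Nikodým property, such a set exists among the nonempty closed bounded sets whose tangent cones contain closed subspaces of finite codimension iff the space has an equivalent norm with quadratic modulus of smoothness. In a space containing $\ell^p$, $1\le p<2$, every bounded convex body, whatever its corners, has an empty second-order tangent set. Consequently, for $1\le p<\infty$, the spaces $L^p$ and $W^{m,p}$ contain a closed bounded convex set with dense affine hull and nonempty second-order tangent sets iff $p\ge2$.

**Key words.** asymptotic second-order tangent cone, mathematical programming, projective tangent set, renorming, second-order conditions

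**AMS subject classifications.** 49K27, 49J52, 46B03, 46B20, 52A05

## 1. Introduction.

The projective tangent set of Penot [10] has two parts: the classical second-order tangent set $F^2(x,v)$ and an asymptotic cone. By [10, Proposition 2.1], one of them is nonempty when the space is reflexive. The two cases are of unequal value. When $F^2(x,v)$ is empty, the second derivative of the objective disappears from the necessary condition [10, Corollary 3.2], and outer second-order regularity [1] fails (see [2, section 5.2]).

In finite dimensions one can regard this as a defect of particular sets, since balls and polyhedra are free of it. The question we study is whether it can be forced by the space. We obtain the following answers.

First, let the space have the Radon–Nikodým property (RNP), as reflexive spaces do. Consider nonempty closed bounded sets, convex or not, whose tangent cones contain closed subspaces of finite codimension. One of these sets has all its second-order tangent sets nonempty iff the space has an equivalent norm with quadratic modulus of smoothness (Theorem 3.4).

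Second, let the space contain $\ell^p$, $1\le p<2$, and let $\gamma>p$. Then every bounded convex body $C$ has a tangent ray with $d(x+tv,C)\ge t^\gamma$ for all small $t$ (Theorem 4.4). No smoothness is assumed. Together with a simpler result on sets without interior, this settles the question for bounded convex sets with dense affine hull in the separable Lebesgue and Sobolev spaces. We do not settle it for convex bodies with arbitrary corners in every reflexive space.

The difficulty is that $F^2(x,v)\neq\emptyset$ gives information only along one sequence of scales, which depends on both $x$ and $v$. To contradict it, one must find a point and a single direction which are bad at all small scales.

Section 2 contains the definitions. The two theorems are proved in sections 3 and 4 and applied in section 5. Section 6 compares them with earlier results.

## 2. Purely asymptotic directions.

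Throughout, $X$ is a real Banach space and $T(F,x)$ is the contingent cone to $F$ at $x$. A *convex body* is a closed convex set with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane. A subspace is *cofinite* if it is closed and of finite codimension. A *2-smooth norm* on $X$ is an equivalent norm such that, for some $K$,
$$\|x+h\|+\|x-h\|\le 2+K\|h\|^2\qquad(\|x\|=1,\ h\in X).$$

As in [10], $w\in F^2(x,v)$ means that $x+t_nv+\frac12t_n^2w_n\in F$ for some $t_n\downarrow0$ and some sequence $(w_n)$ converging weakly to $w$.

DEFINITION 1. *A vector $v\in T(F,x)$ is a purely asymptotic direction of $F$ at $x\in F$ if $t^{-2}d(x+tv,F)\to\infty$ as $t\downarrow0$.*

Weakly convergent sequences are bounded. Hence for such a direction $F^2(x,v)=\emptyset$, and the projective tangent set reduces to its asymptotic part. In a reflexive space, conversely, $F^2(x,v)=\emptyset$ implies that $v$ is purely asymptotic, by weak sequential compactness.

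EXAMPLE 2.1. Let $F\subset\mathbb R^2$ be the epigraph of the even function which interpolates $s^2$ affinely between the points $s_n=1/n!$. Take $x=0$ and $v=(1,0)$. Then $F^2(x,v)\ne\emptyset$, although $t^{-2}d(tv,F)\to\infty$ along $t=\sqrt{s_ns_{n+1}}$. Thus nonemptiness is weaker than an estimate $O(t^2)$.

Convex sets without interior are dealt with by a gliding hump argument.

PROPOSITION 2.1. *Let $X$ be separable, and let $C\subset X$ be closed, bounded and convex, with dense affine hull and empty interior. For each $\gamma>1$ there are $x\in C$ and $v\in T(C,x)$ with $d(x+tv,C)\ge t^\gamma$ for all small $t>0$.*

*Proof.* Let $x=\sum_{n\ge1}2^{-n}x_n$, where $(x_n)$ is dense in $C$. A functional attaining its maximum over $C$ at $x$ is constant on $C$, hence null. Thus $T(C,x)=X$.

Separating $C$ from exterior points close to $x$, we get unit functionals $f_n$ with $\varepsilon_n:=\sup f_n(C-x)\to0$. Their weak* cluster points attain their maximum at $x$, so $f_n\to0$ weak*. Choose unit vectors $u_n$ with $f_n(u_n)\ge3/4$, and define $t_k$ by $t_k^{\gamma-1}=8^{-k}/4$. Select $n_k$ inductively so that
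$$\Big|f_{n_k}\Big(\sum_{i<k}8^{-i}u_{n_i}\Big)\Big|\le 8^{-k}/10,\qquad \varepsilon_{n_k}\le 8^{-k}t_{k+1}/4 .$$
Then $v=\sum_k8^{-k}u_{n_k}$ satisfies $f_{n_k}(v)\ge8^{-k}/2$. For $t_{k+1}\le t\le t_k$ we obtain
$$d(x+tv,C)\ge tf_{n_k}(v)-\varepsilon_{n_k}\ge 8^{-k}t/4\ge t^\gamma.\qquad\square$$

## 3. Sets with finite corners.

DEFINITION 2. *A set $F$ has finite corners if $T(F,x)$ contains a cofinite subspace for each $x\in F$.*

Smooth convex bodies have finite corners. So do convex bodies with finite dimensional normal cones, and $C^1$ submanifolds of finite codimension. We shall touch such sets with a convex function which is infinitely curved at every point. This function is built from trees in the dual space.

By a *tree* we mean a finite rooted binary tree whose nodes $\sigma$ carry points $q_\sigma$ of the unit ball $B^*$ of $X^*$. Each nonterminal node has two successors $\sigma\pm$, with $q_{\sigma\pm}=q_\sigma\pm b_\sigma$ and $b_\sigma\ne0$. Set $E_\sigma=0$ at terminal nodes, and otherwise
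$$E_\sigma=\|b_\sigma\|^2+\tfrac12(E_{\sigma+}+E_{\sigma-}).$$
The value at the root is the *energy* of the tree. The next lemma is a form of Pisier's renorming theorem [11]; we include the short proof.

LEMMA 3.1. *If the energies of all trees are bounded, then $X$ has a 2-smooth norm.*

*Proof.* Let $\Lambda$ be a bound, and let $E(q)$ be the supremum of the energies of the trees rooted at $q$. Whenever $q\pm b\in B^*$, one has $2E(q)\ge2\|b\|^2+E(q+b)+E(q-b)$. The function
$$\varphi(x)=\sup_{q\in B^*}\,(q(x)+E(q))$$
is convex, even and 1-Lipschitz, and $\|x\|\le\varphi(x)\le\|x\|+\Lambda$. Writing two arbitrary points of $B^*$ as $q\pm b$, we get
$$\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le\sup_b\,(2b(h)-2\|b\|^2)\le\tfrac12\|h\|^2 .$$

The gauge $N$ of $\{\varphi\le\varphi(0)+1\}$ is an equivalent norm. Let $N(x)=1$ and $q\in\partial\varphi(x)$, so that $q(x)\ge1$. For $k\in\ker q$ we have $\varphi(x+k)\le\varphi(x)+\frac12\|k\|^2$, whence $N(x+k)\le1+\frac12\|k\|^2$ by convexity.

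Any $h$ can be written $sx+k$ with $k\in\ker q$, $|s|\le\|h\|$ and $\|k\|\le(\Lambda+2)\|h\|$. For $\|h\|\le1/2$, homogeneity gives $N(x\pm h)\le1\pm s+\|k\|^2$, and we add these two inequalities. For larger $h$ the triangle inequality suffices. $\square$

LEMMA 3.2. *Suppose $X$ has no 2-smooth norm. Let $R,W>0$, and let $G\subset X$ be a finite dimensional subspace. There are a convex 1-Lipschitz function $\psi$ and a finite set $S$ of unit functionals vanishing on $G$ with the following property. If $\|x\|\le R$, there are $q\in\partial\psi(x)$ and $e\in S$ such that*
$$\psi(x+h)\ge\psi(x)+q(h)+We(h)^2\quad\text{for all }h\text{ near }0 .$$

*Proof.* Since $X$ is isomorphic to $G\times X/G$, the quotient has no 2-smooth norm. By Lemma 3.1 there is a tree in $G^\perp$ with energy greater than $8WR$. For nonterminal $\sigma$ and $|s|\le1$, put
$$q_\sigma(s)=q_\sigma+sb_\sigma,\qquad E_\sigma(s)=E_\sigma+\tfrac s2(E_{\sigma+}-E_{\sigma-})-s^2\|b_\sigma\|^2 .$$
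At $s=\pm1$ these take the values $q_{\sigma\pm}$ and $E_{\sigma\pm}$. Define
$$\psi(x)=\max_{\sigma,s}\Big(q_\sigma(s)(x)+\frac{E_\sigma(s)}{4W}\Big).$$

Let $\|x\|\le R$. The root gives a value greater than $R$, while terminal nodes give at most $R$. Every other endpoint of a segment is the midpoint of the next segment. So the maximum is attained at some $(\sigma,s)$ with $|s|<1$, where the derivative in $s$ vanishes. With $q=q_\sigma(s)$, it follows that for $|r|\le1-|s|$ and all $h$,
$$\psi(x+h)\ge\psi(x)+q(h)+rb_\sigma(h)-\frac{r^2\|b_\sigma\|^2}{4W}.$$
Taking $r=0$ shows that $q\in\partial\psi(x)$. For small $h$, taking $r=2Wb_\sigma(h)/\|b_\sigma\|^2$ gives the assertion with $e=b_\sigma/\|b_\sigma\|$. $\square$

PROPOSITION 3.3. *If $X$ has no 2-smooth norm, there is a convex 1-Lipschitz function $\psi$ on $X$ with the following property. For every $x\in X$ there is $q\in\partial\psi(x)$ such that, in every cofinite subspace $Y$, a residual set of vectors $v$ satisfies*
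$$\lim_{t\to0}t^{-2}\big(\psi(x+tv)-\psi(x)-tq(v)\big)=\infty. \tag{1}$$

*Proof.* Apply Lemma 3.2 successively with $R=k$, $W=8^k$ and $G=G_k$, obtaining $\psi_k$ and $S_k$. Here $G_k$ is spanned by unit vectors $z_e$ with $e(z_e)\ge1/2$, one for each $e\in S_1\cup\dots\cup S_{k-1}$. Thus elements of different sets $S_k$ are at distance at least $1/2$. Put $\psi=\sum_{k\ge1}2^{-k}(\psi_k-\psi_k(0))$.

Fix $x$. For $k\ge\|x\|$ take $q_k$ and $e_k$ from the lemma. For the other indices take any $q_k\in\partial\psi_k(x)$. With $q=\sum2^{-k}q_k$, the lower limit of the quotient in (1) is at least $4^ke_k(v)^2$ for every $k\ge\|x\|$.

The space $Y^\perp$ is finite dimensional and the $e_k$ are $1/2$-separated. Hence $\|e_k|_Y\|=d(e_k,Y^\perp)\ge1/8$ for all large $k$. By the Banach–Steinhaus theorem, $\sup_k2^k|e_k(v)|=\infty$ on a residual subset of $Y$. $\square$

We use Stegall's principle [13] in the following form. If $X$ has the RNP and $\theta$ is bounded and continuous on a nonempty closed bounded set $F\subset X$, then $\theta+\ell$ attains its maximum on $F$ for some $\ell\in X^*$ of arbitrarily small norm.

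THEOREM 3.4. *For a Banach space $X$ with the RNP, the following are equivalent:*

(a) *$X$ has a 2-smooth norm;*

(b) *some bounded smooth convex body $F\subset X$ satisfies $F^2(x,v)\neq\emptyset$ for all $x\in F$ and $v\in T(F,x)$;*

(c) *some nonempty closed bounded set with finite corners has no purely asymptotic direction.*

*If (a) fails and $F$ is nonempty, closed and bounded with finite corners, then every slice $\{x\in F:\ell_0(x)>\sup_F\ell_0-\eta\}$, where $\ell_0\in X^*$ and $\eta>0$, contains a point at which the purely asymptotic directions are residual in a cofinite subspace.*

*Proof.* Let $F$ be the unit ball of a 2-smooth norm; it is a smooth body. If $\|x\|=1$ and $v\in T(F,x)$, then $\|x-tv\|\ge1$ for $t>0$, so $\|x+tv\|\le1+Kt^2\|v\|^2$. Dividing $x+tv$ by this bound shows that $-2K\|v\|^2x\in F^2(x,v)$. Interior points are trivial. Thus (a) implies (b), and (b) clearly implies (c).

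It remains to prove the last assertion. Take $\psi$ from Proposition 3.3. For small $\delta>0$ and a suitable small $\ell$, the function $\Psi=\ell_0+\ell+\delta\psi$ attains its maximum over $F$ at a point $x$ of the slice. If $M$ is a Lipschitz constant of $\Psi$, then
$$M\,d(x+tv,F)\ge\Psi(x+tv)-\Psi(x)\qquad(v\in X,\ t>0). \tag{2}$$
Let $q$ be associated with $x$. By (2), the subgradient $\ell_0+\ell+\delta q$ of $\Psi$ at $x$ is nonpositive on $T(F,x)$. It therefore vanishes on a cofinite subspace $Y\subset T(F,x)$. For $v\in Y$, the right-hand side of (2) equals $\delta(\psi(x+tv)-\psi(x)-tq(v))$, and (1) concludes the proof. $\square$

EXAMPLE 3.1. The unit ball of $c_0$ has finite corners, and it contains $x+tv$ for small $t>0$ whenever $v$ is tangent at $x$. Since $c_0$ has no 2-smooth norm, the RNP cannot simply be omitted. Half-spaces and singletons show that boundedness and the condition on corners cannot be omitted from (c).

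COROLLARY 3.5. *A reflexive space $X$ is isomorphic to a Hilbert space iff both $X$ and $X^*$ satisfy (c).*

*Proof.* If $X$ and $X^*$ have 2-smooth norms, then $X$ has type 2 and cotype 2. By Kwapień's theorem [8], such a space is isomorphic to a Hilbert space. The converse is clear. $\square$

## 4. Convex bodies with arbitrary corners.

For a general convex body the preceding argument fails, because the maximizer may be a vertex. We now obtain the bad point as a limit, keeping curvature at each scale while eliminating corners in the directions already chosen. In this section $1\le p<2$. The first lemma is a block argument of the kind introduced by Kurzweil [7].

LEMMA 4.1. *Let $Y\subset\ell^p$ be cofinite, let $R>0$, and let $G:Y\to\mathbb R$ satisfy $G(k)\ge G(0)+1$ for $\|k\|\ge R$. For each integer $N\ge1$ there are $z\in Y$ with $G(z)<G(0)+1$ and a cofinite $Y'\subset Y$ such that*
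$$G(z+k)\ge G(z)+1/N\qquad(k\in Y',\ \|k\|\ge 2N^{-1/p}R).$$

*Proof.* Put $\rho=2N^{-1/p}R$. Given $z$, one has $\|z+k\|^p\ge\|z\|^p+\rho^p/2$ whenever $\|k\|\ge\rho$ and sufficiently many initial coordinates of $k$ vanish. If the assertion failed, we could make $N$ such steps in $Y$, starting from $0$, each increasing $G$ by less than $1/N$. The endpoint would satisfy $\|z\|\ge R$ and $G(z)<G(0)+1$, a contradiction. $\square$

Let $\varphi$ be convex and $L$-Lipschitz on $\ell^p$, with $\varphi(0)=0$ and $\varphi\ge c\|\cdot\|$ for some $c>0$. Choose an integer $J\ge6$ such that
$$2L(3+js)\le c\,2^{-j(j+1)/2}\cosh(j^4s)\qquad(j\ge J,\ s\ge1/(4j)). \tag{3}$$
Define $R_J=\lambda_J=1$ and
$$R_{j+1}=4\cdot2^{-j/p}R_j,\qquad \lambda_{j+1}=\tfrac14j^{-4}2^{-j/2}\lambda_j .$$
Both sequences are at least halved at each step, and
$$\log_2R_j=-\frac{j^2}{2p}+O(j),\qquad\log_2\lambda_j=-\frac{j^2}4+O(j\log j).$$
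Since $p<2$, we have $R_j/\lambda_j\to0$. In the next lemma, $R_j$ is the scale at which a new direction is curved, and $\lambda_j$ governs the much longer scale over which the old directions are nearly flat.

LEMMA 4.2. *For $j\ge J$ there are vectors $y_j,u_j,z_j$, functionals $f_j\in\partial\varphi(y_j)$ and $e_j$, and numbers $\varepsilon_j$ such that, with*
$$D_j(k)=\varphi(y_j+k)-\varphi(y_j)-f_j(k),\qquad H_j=\operatorname{conv}\{\pm(\lambda_j/\lambda_i)u_i:J\le i\le j\},$$
*the following hold:*

(i) *$\|u_j\|\le R_j$, $\|z_j\|\le2R_j$, and $c\,2^{-j(j+1)/2}\le\varepsilon_j\le2LR_j$;*

(ii) *$D_j\le\varepsilon_j$ on $H_j$, $e_j(u_j)=\varepsilon_j$, and $e_j\le D_j+\varepsilon_j$ everywhere;*

(iii) *$y_{j+1}-y_j\in z_j+\frac14H_j$ and $D_j(y_{j+1}-y_j)\le2^{j+2}\varepsilon_{j+1}$;*

(iv) *$f_j(u_j)=0$, and both $f_j$ and $e_j$ vanish at $u_i$ for $i>j$ and at $z_i$ for $i\ge j$.*

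*Proof.* A *node of level $j$* consists of a point $y$, a subgradient $f\in\partial\varphi(y)$, a number $\varepsilon\ge c\,2^{-j(j+1)/2}$, and vectors $w_i$ ($J\le i<j$) of norm at most 1 with $D(\pm w_i)\le\varepsilon$. Here
$$D(k)=\varphi(y+k)-\varphi(y)-f(k).$$
This function is convex, nonnegative, $2L$-Lipschitz and zero at $0$.

For each $j$ we construct finitely many nodes and a cofinite subspace $Y$, decreasing with $j$, such that
$$\text{for each }k\in Y\text{ with }\|k\|=R_j,\text{ some node satisfies }D(k)\ge\varepsilon. \tag{4}$$
At level $J$, take $Y=\ell^p$ and the single node $y=0$, $f=0$, $\varepsilon=c$. Suppose level $j$ is given.

*Step 1: new directions.* Shrink $Y$ so that all the functionals $f$ vanish on it. Discard the nodes with $D<\varepsilon$ on the sphere of radius $R_j$ of $Y$. Property (4) persists, so some nodes remain.

For each remaining node, scaling and a change of sign give $u\in Y$ with $\|u\|\le R_j$ and $D(-u)\le D(u)=\varepsilon$. In particular $\varepsilon\le2LR_j$. Set $w_j=u$. If $b\in\partial D(u)$, then $b(u)\ge\varepsilon$ and $b\le D+b(u)$. Hence $e=\varepsilon b/b(u)$ satisfies $e(u)=\varepsilon$ and $e\le D+\varepsilon$. Shrink $Y$ again so that all these functionals $e$ vanish on it.

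*Step 2: a common displacement.* For $\xi=(\xi_i)_{J\le i\le j}$, put
$$P\xi=\sum_i\xi_iw_i,\qquad \pi(\xi)=\prod_i\cosh(j^4\xi_i),$$
and define on $Y$
$$G(k)=\max\Big\{1,\ \max_{\rm nodes}\ \sup_\xi\frac{D(k+P\xi)}{\varepsilon\,\pi(\xi)}\Big\}.$$
Let $Q$ be the cube $\max_i|\xi_i|\le1/(4j)$. By (3), the quotient is at most 1 when $\|k\|\le3$ and $\xi\notin Q$. For $\xi\in Q$, convexity gives $D(P\xi)\le\varepsilon$. Thus $G(0)=1$. By (4) and convexity, $G(k)\ge2$ for $\|k\|\ge2R_j$.

Lemma 4.1 with $N=2^j$ gives $z\in Y$ and a cofinite $Y'\subset Y$ such that $G(z)<2$, $\|z\|<2R_j$, and
$$G(z+k)\ge G(z)+2^{-j}\qquad(k\in Y',\ \|k\|=R_{j+1}).$$
For these $k$, the value $G(z+k)>1$ is attained with $\xi\in Q$, and the quotients are equicontinuous functions of $\xi\in Q$. Hence there is a finite set $\Xi\subset Q$ such that, for each such $k$, some node and some $\xi\in\Xi$ satisfy
$$D(z+k+P\xi)\ge\varepsilon\pi(\xi)\big(G(z)+2^{-j-1}\big). \tag{5}$$

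*Step 3: successors.* With each remaining node and each $\xi\in\Xi$, associate
$$y'=y+z+P\xi,\qquad f'\in\partial\varphi(y'),\qquad w_i'=(\lambda_{j+1}/\lambda_j)w_i\quad(J\le i\le j),$$
$$\varepsilon'=\varepsilon\pi(\xi)\big(G(z)+2^{-j-1}\big)-D(z+P\xi),$$
and let $D'$ be the corresponding function. The definition of $G$ gives
$$\varepsilon'\ge2^{-j-1}\varepsilon\pi(\xi)\ge2^{-j-1}\varepsilon,\qquad D(y'-y)\le2\varepsilon\pi(\xi)\le2^{j+2}\varepsilon'.$$

Let $\delta=2\lambda_{j+1}/\lambda_j$, so that $\cosh(j^4\delta)\le1+2^{-j-2}$. Apply the definition of $G(z)$ with $\xi_i$ replaced by $\xi_i\pm\delta$. This yields
$$D'(\delta w_i)+D'(-\delta w_i)\le2\varepsilon\pi(\xi)G(z)\cosh(j^4\delta)-2D(z+P\xi)\le2\varepsilon'.$$
By convexity $D'(\pm w_i')\le\varepsilon'$, so we have nodes of level $j+1$.

Shrink $Y'$ so that all the functionals $f'$ vanish on it. For $k\in Y'$ we then have $D'(k)=D(z+k+P\xi)-D(z+P\xi)$. Thus (5) is property (4) at level $j+1$.

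At every level the nodes which are not discarded form a finite nonempty set, and beyond level $J$ each is a successor of such a node. König's lemma provides an infinite chain. Its data satisfy (i)–(iii) by construction, and (iv) because the subspaces decrease. $\square$

PROPOSITION 4.3. *For $\varphi$ as above and $\gamma>p$, there are $x,v\in\ell^p$ such that*
$$\varphi(x+tv)-\varphi(x)-t\varphi'(x;v)\ge t^\gamma\quad\text{for all small }t>0 .$$

*Proof. Step 1: the point.* By (i) and (iii), $\|y_{j+1}-y_j\|=O(\lambda_j)$, so $(y_j)$ has a limit $x$. Sum the increments from index $k$ on, and collect the multiples of $u_J,\dots,u_k$. We get
$$x-y_k=h_k+r_k,\qquad h_k\in\tfrac12H_k,\qquad\|r_k\|\le5R_k .$$
By (iv), $r_k$ is annihilated by $f_{k-1}$, $f_k$ and $e_k$.

For every $w$ one has the identity
$$D_{k-1}(y_k-y_{k-1}+w)=D_{k-1}(y_k-y_{k-1})+D_k(w)+(f_k-f_{k-1})(w).$$
The left-hand side is nonnegative and $H_k$ is symmetric. So (ii) and (iii) give
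$$|f_k-f_{k-1}|\le2^{k+2}\varepsilon_k\quad\text{on }H_k. \tag{6}$$
Taking $w=x-y_k$ in the identity, we find $D_{k-1}(x-y_{k-1})-D_k(x-y_k)\le2^{k+2}\varepsilon_k$. Therefore
$$D_j(x-y_j)\le\sum_{k>j}2^{k+2}\varepsilon_k. \tag{7}$$

Let $f\in\partial\varphi(x)$ and $w\in H_k$. Then
$$(f-f_k)(w/2)\le D_k(h_k+r_k+w/2)\le\varepsilon_k+10LR_k\le12LR_k.$$
Since $R_k/\lambda_k\to0$, it follows that $f(u_i)=\lim_kf_k(u_i)$ for each $i$. Thus all subgradients at $x$ agree on the closed span of the $u_i$. Fix one of them, $f$. On that span, $\varphi'(x;\cdot)=f$.

*Step 2: the direction.* Choose $\beta$ with $\max(1/2,1/\gamma)<\beta<1/p$, and an integer $m$ with $m(\beta-\frac12)>1$. Put
$$\rho_k=2^{-\beta k^2/2},\qquad a_k=\varepsilon_k/\rho_k,\qquad\kappa_k=\rho_k/\lambda_k.$$
Then $\sum R_k/\rho_k<\infty$, $a_k\to0$, and $\kappa_{k+1}/\kappa_k=2^{-(\beta-1/2)k+o(k)}$.

Let $\alpha_1=\max_ka_k$. Given $\alpha_n$, let $j(n)$ be the last index $k$ with $a_k\ge\alpha_n$, and set
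$$\alpha_{n+1}=\min\Big\{\alpha_n/4,\ \max_{k\ge j(n)+m}a_k\Big\}.$$
These definitions give
$$j(n+1)\ge j(n)+m,\qquad \alpha_n\le a_{j(n)},\qquad \varepsilon_k\le4\alpha_n\rho_k\quad(k\ge j(n)). \tag{8}$$

For $j=j(n)$, define a sign and a functional by
$$(\sigma_n,g_n)=\begin{cases}(1,\ f_j+e_j)&\text{if }f(u_j)\le\varepsilon_j/2,\\(-1,\ f_j)&\text{otherwise.}\end{cases}$$
In both cases,
$$\sigma_n(g_n-f)(u_j)\ge\varepsilon_j/2,\qquad\sigma_nf(u_j)\le\varepsilon_j/2. \tag{9}$$
Set
$$v=\sum_n\sigma_n\frac{\alpha_n}{\varepsilon_{j(n)}}\,u_{j(n)}.$$
The coefficient of $u_i$ has modulus at most $1/\rho_i$, so the series converges.

We estimate $(g_n-f)(v)$, writing $j=j(n)$. By (9), the $n$th term contributes at least $\alpha_n/2$. By (iv) and (9), the later terms contribute at least $-\frac12\sum_{n'>n}\alpha_{n'}\ge-\alpha_n/6$.

The earlier terms involve $u_i$ with $i\le j-m$. By (ii), $|e_j|\le2\varepsilon_j$ on $H_j$. Together with (6) and (8), this gives
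$$|(g_n-f)(u_i)|\le\lambda_i\sum_{k\ge j}2^{k+2}\varepsilon_k/\lambda_k\le16\,\alpha_n\lambda_i\sum_{k\ge j}2^k\kappa_k .$$
So the earlier terms contribute, in modulus, at most
$$16\,\alpha_n\sum_{i\le j-m}\kappa_i^{-1}\sum_{k\ge j}2^k\kappa_k=\alpha_n\,O(2^j\kappa_j/\kappa_{j-m})=o(\alpha_n),$$
by the choice of $m$. Hence $(g_n-f)(v)\ge\alpha_n/4$ for large $n$.

*Step 3: all scales.* Let $r(t)=\varphi(x+tv)-\varphi(x)-tf(v)$, and again write $j=j(n)$. We have $D_j\ge g_n-f_j-\varepsilon_j$ and $|e_j(x-y_j)|=|e_j(h_j)|\le\varepsilon_j$. Using (7) and (8), we obtain for large $n$
$$\begin{aligned}r(t)&=D_j(x-y_j+tv)-D_j(x-y_j)+t(f_j-f)(v)\\&\ge t(g_n-f)(v)-\sum_{k\ge j}2^{k+2}\varepsilon_k\ \ge\ \alpha_n\Big(\frac t4-16\sum_{k\ge j}2^k\rho_k\Big).\end{aligned}$$
Put $\tau_j=128\sum_{k\ge j}2^k\rho_k$. Then $r(t)\ge\alpha_nt/8$ whenever $t\ge\tau_{j(n)}$.

Given a small $t$, choose $l$ with $\tau_l\le t<\tau_{l-1}$, so that $t=2^{-\beta l^2/2+O(l)}$. Let $n$ be the least index with $j(n)\ge l$. Then $t\ge\tau_{j(n)}$. Since $j(n-1)<l$, we have $a_{l+m}<\alpha_{n-1}$, and the definition of $\alpha_n$ together with (i) gives
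$$\alpha_n\ge a_{l+m}/4\ge2^{-(1-\beta)l^2/2-O(l)}.$$
Consequently $r(t)\ge t^{1/\beta+o(1)}$. As $1/\beta<\gamma$, the proof is complete. $\square$

THEOREM 4.4. *Suppose $X$ contains a subspace isomorphic to $\ell^p$, $1\le p<2$. For every bounded convex body $C\subset X$ and every $\gamma>p$, there are a boundary point $x$ and $v\in T(C,x)$ with*
$$d(x+tv,C)\ge t^\gamma\quad\text{for all small }t>0 .$$
*In particular, $C$ has a purely asymptotic direction.*

*Proof.* Assume $0\in\operatorname{int}C$, and let $\mu$ be the gauge of $C$. Apply Proposition 4.3 to the restriction of $\mu$ to the copy of $\ell^p$, with an exponent $\gamma'\in(p,\gamma)$. We get a point $x$ and a direction $w$. By positive homogeneity $x\ne0$. After rescaling, $\mu(x)=1$ and the remainder $r(t)$ is at least a positive multiple of $t^{\gamma'}$ for small $t$.

Put $s=\mu'(x;w)$ and $v=w-sx$. Homogeneity gives
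$$\mu(x+tv)=1+(1-ts)\,r\big(t/(1-ts)\big).$$
Since $r(t)=o(t)$, the vector $v$ is tangent to $C$ at $x$. Since $\mu$ is Lipschitz on $X$, the distance $d(x+tv,C)$ is at least a positive multiple of $\mu(x+tv)-1$. It therefore exceeds $t^\gamma$ for small $t$. Taking $\gamma<2$ gives the last assertion. $\square$

The threshold $p$ cannot be lowered. Indeed, for the unit ball of $\ell^p$, the modulus of smoothness gives $d(x+tv,C)=O(t^p)$ along every tangent ray.

## 5. Application to mathematical programming.

We first state the answer for the usual functional spaces. Let $\Omega$ be a nonempty open subset of $\mathbb R^d$.

COROLLARY 5.1. *Let $X$ be $\ell^p$, $L^p(\Omega)$ or $W^{m,p}(\Omega)$, with $1\le p<\infty$. There is a closed bounded convex set $F\subset X$ with dense affine hull such that $F^2(x,v)\ne\emptyset$ for all $x\in F$ and $v\in T(F,x)$ iff $p\ge2$. There is no such set in $C[0,1]$, and no such convex body in $L^\infty(\Omega)$.*

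*Proof.* For $p\ge2$ the usual norm is 2-smooth, and we take its ball. For $p<2$, disjointly supported elements span a copy of $\ell^p$. The spaces $C[0,1]$ and $L^\infty(\Omega)$ contain $\ell^1$. Apply Theorem 4.4 when $F$ has interior points, and Proposition 2.1 otherwise. $\square$

Now consider the problem studied in [10, section 4]:
$$(\mathcal M)\qquad\text{minimize }f(x):\quad x\in F:=g^{-1}(C),$$
where $g:X\to Z$, and $C$ is a closed convex subset of the Banach space $Z$.

COROLLARY 5.2. *Suppose $X$ has the RNP but no 2-smooth norm, $Z$ is finite dimensional, and $g$ is of class $C^1$. Suppose also that $F$ is nonempty and bounded, and that*
$$g'(x)X-\mathbb R_+(C-g(x))=Z\quad\text{for each }x\in F.$$
*Then $F$ has a purely asymptotic direction.*

*Proof.* Under this qualification, $T(F,x)=g'(x)^{-1}T(C,g(x))$ [12]. This cone contains the cofinite subspace $\ker g'(x)$, so Theorem 3.4 applies. $\square$

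One might hope to avoid such directions by another description of $F$, possibly with infinitely many constraints. No regular, twice differentiable description does so.

PROPOSITION 5.3. *Let $v$ be a purely asymptotic direction of $F=g^{-1}(C)$ at $x$. Suppose $g$ is twice differentiable at $x$ and, for some $M$,*
$$d(x+tv,F)\le M\,d(g(x+tv),C)\quad\text{for small }t>0,$$
*as is the case under condition* (DMR) *of* [10]. *Then $g'(x)v$ is a purely asymptotic direction of $C$ at $g(x)$.*

*Proof.* The vector $g'(x)v$ is tangent to $C$ at $g(x)$, and Taylor's formula gives
$$d(x+tv,F)\le M\,d(g(x)+tg'(x)v,C)+O(t^2).\qquad\square$$

In such a direction, every pair $(z,r)$ in the multiplier rule [10, Theorem 4.3] has $r=0$, so the Hessian of the Lagrangian drops out. Moreover, no cone satisfies the hypothesis of [10, Theorem 4.4].

## 6. Comparisons with other works.

Christof and Wachsmuth [2, section 5.2] showed that elementary polyhedric sets in infinite dimensions can have empty second-order tangent sets. Proposition 2.1 is a general version of that observation for sets without interior. Theorems 3.4 and 4.4 show that, in the spaces they cover, neither interior points nor a smooth boundary removes the phenomenon.

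The closest results to Theorem 3.4 come from renorming theory. Fabian, Whitfield and Zizler [5] obtained a 2-smooth norm from a bump function with locally Lipschitz derivative, in spaces not containing $c_0$. Deville, Godefroy and Zizler [3] treated pointwise Lipschitz bumps with a pointwise modulus of smoothness of power type, in spaces with the RNP. They also derived a characterization of Hilbert space. Our use of Stegall's principle and of Kwapień's theorem follows this line of work.

Those hypotheses bound a remainder at all small scales. Ours bounds it only along a sequence depending on the point and the direction, so the usual passage to a uniform bound by Baire's theorem is not available. It is replaced by Lemma 3.2, in which one functional witnesses large curvature at all small scales.

Proposition 3.3 may be viewed as a second-order counterpart of the rough norms of Leach and Whitfield [9]. Points at which a convex function has a quadratic remainder were studied by Fabian [4]. Wang [14, Proposition 3.1] obtains a 2-smooth norm when every continuous convex function has a dense set of such points. By Proposition 3.3, it suffices that each Lipschitz convex function have one point at which the symmetric second difference quotient has a finite lower limit in every direction.

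The absence of highly smooth norms on $\ell^p$ goes back to Kurzweil [7], whose argument relies on differentiability. For bodies with corners, the nearest result we know is Fonf's theorem [6] that an infinite dimensional polyhedral Banach space contains $c_0$. It excludes balls of $\ell^p$ which contain an initial segment of each tangent ray. Theorem 4.4 gives, for $p<2$, a tangent ray which leaves the body at a prescribed rate at all small scales. The function $G$ in its proof is a weighted variant of the familiar sup-convolution.

One case is not decided here. Suppose a reflexive space has no 2-smooth norm and contains no $\ell^p$ with $p<2$; an example is $(\sum_n\ell^1_n)_{\ell^2}$. We do not know whether it can contain a bounded convex body without purely asymptotic directions. By the proof of Theorem 3.4, every slice of such a body would contain a point with an infinite dimensional normal cone.
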